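\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{assumption}[defi]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[defi]{Remark}
\begin{document}
\title{The exact dimension limit for the oracle property in Cox's proportional hazards model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable selection followed by maximum partial likelihood estimation in Cox's model when the number $p$ of covariates is exponential in the sample size $n$. A selector without tuning parameters is shown to be consistent under an information condition that allows $\log p$ to be proportional to $n$. The refitted estimator and the Breslow type estimator are asymptotically normal under second moments of the covariates. For fixed sparsity and stationary mixing covariates with separated active indices, the result is exact. There is an explicit constant $c_*$ such that the oracle property can be attained if and only if $(nc_*-\log p)/\sqrt n\to\infty$. In the window $\log p=nc_*+O(\sqrt n)$ we find the optimal probability of correct selection, show that our selector attains it, and derive the limit laws of both estimators on the event of correct selection.
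\end{abstract}

\section{Introduction}
The model of Cox \cite{cox} is the standard tool for regression with censored survival times. For a fixed number $p$ of covariates, Andersen and Gill \cite{ag} established the limit laws of the maximum partial likelihood estimator and of the Breslow estimator. For i.i.d.\ individuals, their conditions include an exponential moment of the covariates.

When $p\gg n$ and only $S$ coefficients are nonzero, one asks for the oracle property: the support $T_0$ of the true value $\beta_0$ should be found with probability tending to one, and the classical limit laws should then hold. The Lasso for this model is studied in \cite{tib,huang}, and the Dantzig selector of \cite{ct} in \cite{afl}. Fujimori \cite{fuji} obtained the oracle property, including the limit of a Breslow type estimator, for a thresholded Dantzig selector followed by refitting. His assumptions include fixed $S$, bounded covariates, a compatibility condition and $\log p=O(n^\zeta)$ with $\zeta<1/2$. Bradic, Fan and Jiang \cite{bfj} treat concave penalties with growing $S$. The extended BIC and forward regression are analysed in \cite{lxc} and \cite{hzl}. Recently, Nishiyama \cite{nishi} gave an oracle procedure for fixed $S$ whose first stage is governed by the noise level $\sqrt{(\log p)/n}$. As far as we know, all oracle results for this model require $\log p=o(n)$.

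In information theory, support recovery is viewed as decoding over a multiple access channel, and first-order thresholds are given by conditional mutual informations \cite{jkr,sc}. In the general framework of Scarlett and Cevher \cite{sc}, the design is i.i.d.\ and the decoder knows the observation model. Gaussian approximations in a window of width $\sqrt n$ are known in channel coding \cite{hayashi,ppv}, with multivariate versions for finite alphabets in \cite{tk}. We borrow this point of view, together with the weighted union bound of Barron and Cover \cite{bc} and the change of measure of Verd\'u and Han \cite{vh}.

Our aim is to determine exactly how far the theorems of \cite{fuji} extend in $p$. For general designs, Theorem \ref{selection} proves selection consistency with $\log p$ of order $n$. It allows $S$ to grow, and it assumes neither a compatibility condition nor any moment of the inactive covariates. Theorems \ref{normal} and \ref{breslow} give the limit laws under second moments. Our main result, Theorem \ref{main}, concerns stationary mixing designs. If $(\log p-nc_*)/\sqrt n\to x\in[-\infty,\infty]$, then our selector $\hat T_n$ and the refitted estimator $\hat\beta^{(2)}_n$ satisfy
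\[
\sqrt n(\hat\beta^{(2)}_{nT_0}-\beta_{0T_0})1_{\{\hat T_n=T_0\}}\to^d \zeta\,1_{\{\Gamma>x\}}.
\]
Here $\zeta$ is the classical normal limit, and $\Gamma$ is a minimum of Gaussian variables that are in general correlated with $\zeta$. The conclusion of \cite{fuji} is the case $x=-\infty$. No selector can guarantee a limiting success probability above $P(\Gamma>x)$, even if it is told the sparsity, the nonzero values and the baseline hazard. The key step, Lemma \ref{key}, completes the partial likelihood to a full likelihood that does not involve the omitted covariates.

The results have the following limits. Individuals are i.i.d. As in \cite{fuji}, $S$ is fixed in the limit laws. Our selector is a subset search rather than the Dantzig selector, and our information condition replaces the compatibility condition without being implied by it.

Section 2 describes the model and the conditions. Section 3 treats selection and the regression parameter, and Section 4 treats the cumulative baseline hazard function.

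We write $\|\cdot\|_q$ for the $l_q$ norm, $v^j$ for a component of a vector $v$, $v_B$ for its restriction to an index set $B$, and $|B|$ for the size of $B$. Integrals without limits are over $[0,1]$, and $0/0:=0$.

\section{Preliminaries}
\subsection{Model setup}
The individuals $i=1,\dots,n$ are i.i.d., with a law that may depend on $n$. We drop the index $i$ for a generic one. An individual has a survival time $T$, a censoring time $C$ and an $\mathbb R^p$-valued covariate process $Z$ whose paths are left continuous with right limits. We observe $Z$, $X:=T\wedge C\wedge1$ and $D:=1_{\{T\le C\wedge1\}}$. Put $N(t):=D1_{\{X\le t\}}$ and $Y(t):=1_{\{X\ge t\}}$. In the filtration generated by $(N,Y,Z)$, the process $N$ has the intensity
\[
\lambda(t)=\lambda_0(t)w(t),\qquad w(t):=Y(t)e^{\eta(t)},\qquad \eta(t):=\beta_0^TZ(t),
\]
where $\Lambda_0(t):=\int_0^t\lambda_0(u)du$ is finite on $[0,1]$. Let $T_0:=\{j:\beta_0^j\ne0\}$ and $S:=|T_0|\ge1$. Let $M_i(t):=N_i(t)-\int_0^t\lambda_i(u)du$, and
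\[
\bar N:=\sum_iN_i,\qquad \bar M:=\sum_iM_i,\qquad W:=\sum_iw_i,\qquad s(t):=Ew(t).
\]
For predictable $F\ge0$ we have $E[DF(X)]=\int E[wF]d\Lambda_0$. In particular $\int s\,d\Lambda_0\le1$. The log partial likelihood is
\[
C_n(\beta):=\sum_i\int\log\pi_i(\beta,t)\,dN_i(t),\qquad
\pi_i(\beta,t):=\frac{Y_i(t)e^{\beta^TZ_i(t)}}{\sum_kY_k(t)e^{\beta^TZ_k(t)}}.
\]

For a nonnegative process $\alpha$ with integrable paths, put $\ell(\alpha):=\int\log\alpha\,dN-\int\alpha\,dt$. We use the supermartingale property of likelihood ratios \cite[Chapter VI]{bremaud} in the following form. If the $N_i$ have intensities $\mu_i$ in some filtration, and the $\alpha_i$ are predictable in that filtration, then
\begin{equation}\label{super}
E\exp\sum_i\{\ell_i(\alpha_i)-\ell_i(\mu_i)\}\le1.
\end{equation}
For the innovation theorem, Lenglart's inequality and the martingale central limit theorem, see \cite[Chapter II]{abgk}.

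\subsection{Regularity conditions and information conditions}
Unless stated otherwise, $A$ ranges over the nonempty subsets of $T_0$.

\begin{defi}
Let $\lambda^A$ be the intensity of $N$ in the smaller filtration generated by $(N,Y,Z_{A^c})$. Define
\[
\iota_A:=\ell(\lambda)-\ell(\lambda^A),\qquad I_A:=E\iota_A,\qquad L_A:=\sum_i\iota_{A,i}.
\]
With $V:=e^{\eta(X)}/s(X)$ on $\{D=1\}$, define $\rho_n:=nE[D\log(1+V/n)]$.
\end{defi}

Thus $I_A$ is the Kullback--Leibler information lost when the covariates in $A$ are hidden. The number $\rho_n$ will bound the cost of not knowing $\lambda_0$. Our first assumption is for selection and the second is for the limit laws.

\begin{assumption}\label{info}
\begin{description}
\item[$(i)$] $\|\beta_0\|_\infty\le n$ and $nP(\sup_t\|Z_{T_0}(t)\|_\infty>n)\to0$.
\item[$(ii)$] $\rho_n<\infty$ and $S\log n+\rho_n=o(n\min_AI_A)$.
\item[$(iii)$] For some constant $\epsilon>0$, $nI_A\ge(1+\epsilon)|A|\log p$ for all $A$.
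\end{description}
\end{assumption}

\begin{assumption}\label{reg}
The number $S$, the vector $b:=\beta_{0T_0}$, the function $\lambda_0$ and the law of $(X,D,Z_{T_0})$ do not depend on $n$. Moreover $E\sup_t\|Z_{T_0}(t)\|_2^2<\infty$, and the matrix
\[
\mathcal I:=\int E[w\,\xi\xi^T]d\Lambda_0,\qquad\text{where }\ \xi:=Z_{T_0}-\mathbf e,\quad \mathbf e:=E[wZ_{T_0}]/s,
\]
is positive definite.
\end{assumption}

The efficient score $\psi:=\int\xi\,dM$ has mean zero and covariance matrix $\mathcal I$. The third assumption describes the designs for which we obtain the exact answer. It places no upper bound on $p$.

\begin{assumption}\label{stat}
The number $S$, the nonzero values $b=(b_1,\dots,b_S)^T$ and $\lambda_0$ are fixed. The active indices $j_1,\dots,j_S$, with $\beta_0^{j_k}=b_k$, may depend on $n$.
\begin{description}
\item[$(i)$] The covariates $Z^1,\dots,Z^p$ are part of a stationary sequence of processes $(Z^j)_{j\in\mathbb Z}$ with $E\sup_tZ^0(t)^2<\infty$. The time $C$ is independent of this sequence, and both laws are fixed. Given $C$ and the whole sequence, $T$ has the hazard $\lambda_0e^\eta$ on $[0,1]$.
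\item[$(ii)$] Let $\vartheta(r)$ be the total variation distance between the joint law of $(Z^j)_{j\le0}$ and $(Z^j)_{j>r}$ and the product of their laws. There are integers $r=r_n\ge0$ with $n\vartheta(r)\to0$ and $\log(1+r)=o(\sqrt n)$. The tuple $(j_1,\dots,j_S)$ is \emph{admissible}, meaning that its entries are more than $2r$ apart.
\item[$(iii)$] $\int P(C\ge t)\,E\,\mathrm{Var}(Z^0(t)\mid Z^j,\ j\ne0)\,d\Lambda_0(t)>0$.
\item[$(iv)$] $E[D\sqrt V]<\infty$ in the \emph{reference model}, in which the only covariates are $S$ independent copies of $Z^0$, with coefficients $b$.
\end{description}
\end{assumption}

For i.i.d.\ covariates we may take $r=0$, so every support is admissible. For geometrically mixing sequences, such as Gaussian autoregressions and finite irreducible aperiodic Markov chains, $r=O(\log n)$ suffices. Condition $(iii)$ says that a covariate is not a function of the others. The next lemma shows that $(iv)$ is automatic in the usual cases.

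\begin{lem}\label{rho}
Let the law of $(X,D,\eta)$ be fixed. If $E[D\sqrt V]<\infty$, then $\rho_n=o(\sqrt n)$. This moment is finite if $\eta$ is bounded, and also if $\eta$ is constant in time with $E\eta^2<\infty$.
\end{lem}
\begin{proof}
The first claim follows by dominated convergence from $\sqrt n\log(1+V/n)\le\sqrt V$. If $\eta\le K$, then $E[DV]=\int E[we^\eta]s^{-1}d\Lambda_0\le e^K\Lambda_0(1)$.

Let $\eta$ be constant in time. On $\{D=1\}$ put $U:=\log\Lambda_0(X)$ and $\mathsf E:=e^{U+\eta}$. The subdensity $f$ of $U$ satisfies $f(U)=\Lambda_0(X)s(X)$, so $V=\mathsf E/f(U)$. By the Cauchy--Schwarz inequality,
\[
(E[D\sqrt V])^2\le E\Big[\frac{D}{(1+U^2)f(U)}\Big]\,E\big[D\,\mathsf E\,\{1+(\log\mathsf E-\eta)^2\}\big].
\]
The first factor is at most $\int_{\mathbb R}(1+u^2)^{-1}du$. The second is finite because, given $\eta$, the subdensity of $\mathsf E$ at $y>0$ is at most $e^{-y}$.
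\end{proof}

\section{The estimator for the regression parameter}
\subsection{A subset selector for the proportional hazards model}
Let $C_n[B]$ be the maximum of $C_n(\beta)$ over the vectors that vanish outside $B$ and have all coordinates in the grid $n^{-2}\mathbb Z\cap[-n,n]$. Put $\nu:=\log(2n^3+1)$ and
\[
Q(B):=C_n[B]-(\log p+\nu)|B|.
\]
This is a criterion of the extended BIC type \cite{cc,lxc}. Let $\hat k$ be the smallest $k$ such that
\[
\max_{|B|=k}Q(B)+2\nu k\ge\max_BQ(B).
\]
Let $\hat T_n$ be the maximizer of $C_n[B]$ over $|B|=\hat k$, with $\hat T_n:=\emptyset$ if the maximizer is not unique. It follows from the definition that $\hat T_n=T_0$ whenever
\begin{align}
Q(B)&\le Q(T_0)+2S\nu\quad\text{for all }B\supset T_0,\label{over}\\
Q(B)&<Q(T_0)-2S\nu\quad\text{for all }B\not\supset T_0.\label{under}
\end{align}
If a bound $\bar S\ge S$ is known, the search may be restricted to $|B|\le\bar S$ without changing any proof. For fixed $\bar S$, its cost is then polynomial in $n$ and $p$.

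\subsection{Inequalities for the partial likelihood}
Define
\[
R_n:=\int\log\frac{W}{ns}\,d\bar N-\int(W-ns1_{\{W>0\}})\,d\Lambda_0.
\]

\begin{lem}\label{key}
Let $\mathcal B$ be a family of index sets and let $x_B$, $B\in\mathcal B$, be real numbers. Consider a filtration in which the $N_i$ have intensities $\mu_i$, and in which $Y_i$ and $Z_{iB}$, $B\in\mathcal B$, are predictable. Put $L:=\sum_i\{\ell_i(\lambda_i)-\ell_i(\mu_i)\}$. With probability at least $1-\sum_{B\in\mathcal B}e^{-x_B}$,
\[
C_n[B]-C_n(\beta_0)\le-L+R_n+\nu|B|+x_B\quad\text{for all }B\in\mathcal B.
\]
The same statement holds with $-L+R_n$ deleted.
\end{lem}
\begin{proof}
Put $\alpha_i^\beta:=ns\lambda_0\pi_i(\beta,\cdot)$. Since $\sum_i\pi_i(\beta,t)=1_{\{W(t)>0\}}$, the difference $\sum_i\ell_i(\alpha_i^\beta)-C_n(\beta)$ does not depend on $\beta$. Also $R_n=\sum_i\{\ell_i(\lambda_i)-\ell_i(\alpha_i^{\beta_0})\}$. Therefore
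\[
C_n(\beta)-C_n(\beta_0)=\sum_i\{\ell_i(\alpha_i^\beta)-\ell_i(\mu_i)\}-L+R_n.
\]
If $\beta$ vanishes outside some $B\in\mathcal B$, then $\alpha_i^\beta$ is predictable in the given filtration, because $s$ is deterministic. By \eqref{super}, the sum on the right exceeds $\nu|B|+x_B$ with probability at most $e^{-\nu|B|-x_B}$. There are $e^{\nu|B|}$ grid points for each $B$, so a union bound gives the first claim.

For the second claim, use the full filtration and $\alpha_i:=W\lambda_0\pi_i(\beta,\cdot)$. Then $\sum_i\{\ell_i(\alpha_i)-\ell_i(\lambda_i)\}=C_n(\beta)-C_n(\beta_0)$, and the same union bound applies.
\end{proof}

This proof remains valid if $s$, in the definition of $R_n$, is replaced by any nonnegative deterministic $\Lambda_0$-integrable function that is positive at the failure times.

\begin{lem}\label{regret}
It holds that $E(R_n)_+\le\rho_n+1$.
\end{lem}
\begin{proof}
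We may assume $\rho_n<\infty$. By \eqref{super}, $Ee^{-R_n}\le1$, so the negative part of $R_n$ has mean at most one. The second integral in $R_n$ has nonnegative mean. Given individual $1$ with $D_1=1$, the mean of $W(X_1)/(ns(X_1))$ is $(V_1+n-1)/n$. Jensen's inequality gives
\[
ER_n\le nE\Big[D_1\log\frac{W(X_1)}{ns(X_1)}\Big]\le\rho_n.\qedhere
\]
\end{proof}

\begin{lem}\label{tail}
For each $A$ there are variables $K_1,K_2$ with $P(K_l>y)\le e^{-y}$ for $y>0$, such that
\begin{equation}\label{upper}
\iota_A\le D\log V+K_1+K_2.
\end{equation}
If $\rho_n<\infty$, then for every fixed $\delta\in(0,1)$,
\[
\max_A\{(1-\delta)nI_A-L_A\}_+=O_p(S\log n+\rho_n).
\]
\end{lem}
\begin{proof}
Inequality \eqref{upper} holds with $K_1:=D\log(\lambda_0s/\lambda^A)(X)$ and $K_2:=\int\lambda^Adt$. We have
\[
P(K_1>y)=E\int\lambda^A1_{\{\lambda^A<e^{-y}\lambda_0s\}}dt\le e^{-y}.
\]
Let $\tau$ be the first time at which $\int_0^t\lambda^Adu$ reaches $y$. Since $\lambda^A$ vanishes after $X$, there is no failure in $[0,\tau]$ on $\{K_2>y\}$. Applying \eqref{super} to one individual with $\alpha(t)=\lambda^A(t)1_{\{t>\tau\}}$ gives $e^yP(K_2>y)\le1$.

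Put $a:=3\log n$. By \eqref{upper}, $E(\iota_A-a)_+\le(\rho_n+2)/n$. Let $\varphi(y):=e^{-y}-1+y\ge0$. By \eqref{super}, $E\varphi(\iota_A)\le I_A$. For $\theta\in(0,1]$ and all real $y$,
\[
\varphi(\theta y)\le\theta^2(1+a)\varphi(y)+2\theta(y-a)_+.
\]
For $y\le0$ this follows from the power series. For $0\le y\le2a$ it follows from $y^2/(2+y)\le\varphi(y)\le y^2/2$. For $y>2a$ it follows from $\varphi(\theta y)\le\theta y$. Taking $\theta=\delta/(1+a)$, we obtain
\[
\log Ee^{-\theta\iota_A}\le-\theta I_A+E\varphi(\theta\iota_A)\le-\theta\{(1-\delta)I_A-2(\rho_n+2)/n\}.
\]
Hence, by Markov's inequality,
\[
P\big(L_A\le(1-\delta)nI_A-2(\rho_n+2)-(S+y)/\theta\big)\le e^{-S-y}.
\]
Summing over the fewer than $2^S$ sets $A$ completes the proof.
\end{proof}

\subsection{The variable selection consistency}
\begin{thm}\label{selection}
Under Assumption \ref{info}, $P(\hat T_n=T_0)\to1$.
\end{thm}
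\begin{proof}
With probability tending to one, all active covariates in the sample are bounded by $n$. Rounding $\beta_0$ to the grid then changes each linear predictor by at most $S/(2n)$, and changes $C_n$ by at most $S$. Thus
\begin{equation}\label{true}
Q(T_0)\ge C_n(\beta_0)-S-(\log p+\nu)S.
\end{equation}
For $A\subset T_0$, possibly empty, apply Lemma \ref{key} to the sets $B=(T_0\setminus A)\cup F$ with $F\subset T_0^c$, taking $x_B=|F|\log p+S\nu/2$. Since $\sum_Fp^{-|F|}\le(1+1/p)^p\le e$, the total exceptional probability is at most $2^Se^{1-S\nu/2}$, which tends to zero.

For $A=\emptyset$, the second claim of the lemma and \eqref{true} give $Q(B)-Q(T_0)\le S+3S\nu/2\le2S\nu$. This is \eqref{over}. So far we have used only Assumption \ref{info}$(i)$.

For $A\ne\emptyset$, the first claim with $\mu=\lambda^A$ gives
\[
Q(B)-Q(T_0)\le-L_A+|A|\log p+R_n+2S\nu.
\]
Choose $\delta>0$ with $c:=1-\delta-(1+\epsilon)^{-1}>0$. By Lemmas \ref{regret} and \ref{tail} and by $(iii)$, the right side is at most $-cnI_A+O_p(S\log n+\rho_n)$, uniformly in $A$. By $(ii)$, \eqref{under} holds with probability tending to one.
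\end{proof}

For example, let the law of $(X,D,Z_{T_0})$ be fixed, with active covariates that are either bounded, or constant in time with finite variances. If the $I_A$ stay away from zero, Lemma \ref{rho} shows that $\log p\le(1-\epsilon)n\min_AI_A/|A|$ is sufficient.

\subsection{The maximum partial likelihood estimator after dimension reduction}
Let $\hat\beta_n^{(2)}$ maximize $C_n$ over all real vectors that vanish outside $\hat T_n$. Let $\tilde b_n\in\mathbb R^S$ be the corresponding maximizer for $T_0$. Either is set to zero if there is no unique maximizer. On $\{\hat T_n=T_0\}$ we have $\hat\beta^{(2)}_{nT_0}=\tilde b_n$.

In this subsection, $Z$ stands for $Z_{T_0}$ and $C_n$ is a function on $\mathbb R^S$. Put $\pi_i:=w_i/W$. For predictable processes $F_i$, write
\[
\bar F:=\sum_i\pi_iF_i,\qquad\langle F\rangle:=\frac1n\int\bar F\,d\bar N.
\]

\begin{lem}\label{lln}
Let Assumption \ref{reg} hold. If $F_i$ is a fixed predictable functional of individual $i$ and $E[D|F(X)|]<\infty$, then $\langle F\rangle\to^pE[DF(X)]$. Moreover,
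\begin{equation}\label{xibar}
\frac1nE\int\|\bar\xi\|_2^2\,d\bar N\to0.
\end{equation}
\end{lem}
\begin{proof}
Since $\sum_i(F_i-\bar F)\lambda_i=0$,
\[
\frac1n\sum_iD_iF_i(X_i)-\langle F\rangle=\frac1n\sum_i\int(F_i-\bar F)dM_i.
\]
For bounded $F$ the right side has second moment $O(1/n)$, and the law of large numbers gives the first claim. The general case follows by truncation, because $E\langle|F|\rangle=E[D|F(X)|]$.

The left side of \eqref{xibar} equals $\int Eg_n(t)\,d\Lambda_0(t)$, where
\[
g_n:=\frac{\|\sum_iw_i\xi_i\|_2^2}{nW}\le\frac1n\sum_iw_i\|\xi_i\|_2^2.
\]
We have $E[w\xi]=0$. Hence, for $\Lambda_0$-almost every $t$, the sequence $g_n(t)$ tends to zero almost surely and is uniformly integrable. Its mean is at most $E[w\|\xi\|_2^2]$, which is $\Lambda_0$-integrable. Dominated convergence gives \eqref{xibar}.
\end{proof}

\begin{thm}\label{normal}
Under Assumption \ref{reg},
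\begin{equation}\label{linear}
\sqrt n(\tilde b_n-b)=\mathcal I^{-1}\frac1{\sqrt n}\sum_i\psi_i+o_p(1).
\end{equation}
Hence $\sqrt n(\hat\beta^{(2)}_{nT_0}-b)\to^dN(0,\mathcal I^{-1})$ if Assumption \ref{info} also holds, or if $\hat T_n$ is replaced by any consistent selector.
\end{thm}
\begin{proof}
The gradient of $C_n$ at $b$ is $\sum_i\psi_i-\int\bar\xi\,d\bar M$, and the last integral is $o_p(\sqrt n)$ by \eqref{xibar}. The Hessian of $-C_n/n$ at $\beta$ is
\[
J_n(\beta)=\frac1n\int\mathrm{Cov}_{\pi(\beta,t)}(Z(t))\,d\bar N(t),
\]
where the covariance is over the individuals with weights $\pi_i(\beta,t)$. By Lemma \ref{lln},
\[
J_n(b)=\langle\xi\xi^T\rangle-\frac1n\int\bar\xi\bar\xi^Td\bar N\to^p\mathcal I.
\]
The second moment condition gives $\max_i\sup_t\|Z_i(t)\|_2=o_p(\sqrt n)$. Fix $K$. For $\|\beta-b\|_2\le K/\sqrt n$, all weights $\pi_i(\beta,t)$ are therefore within a common factor $1+o_p(1)$ of $\pi_i(t)$. A variance is the minimum of a weighted sum of squares, so $J_n(\beta)$ is within the same factor of $J_n(b)$ as a quadratic form. Consequently, uniformly for $\|h\|_2\le K$,
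\[
C_n(b+h/\sqrt n)-C_n(b)=\frac{h^T}{\sqrt n}\sum_i\psi_i-\frac12h^T\mathcal Ih+o_p(1).
\]
The left side is concave in $h$, and the maximizer of the quadratic is $O_p(1)$. The two maximizers therefore differ by $o_p(1)$, by the convexity argument of \cite{hp}. Uniqueness follows because $J_n$ is positive definite there.
\end{proof}

\subsection{The exact limit and the critical window}
We now work under Assumption \ref{stat} and identify $T_0$ with $\{1,\dots,S\}$ when convenient. From here on, $s$, $\mathbf e$, $\mathcal I$ and $I_A$ denote the quantities of the reference model. In that model, $\lambda^A$ is
\begin{equation}\label{mix}
\lambda^A(t)=Y(t)\lambda_0(t)\,\frac{E'[e^{\eta'(t)}\exp(-\int_0^te^{\eta'}d\Lambda_0)]}{E'[\exp(-\int_0^te^{\eta'}d\Lambda_0)]}.
\end{equation}
Here $\eta'$ is $\eta$ with the $Z^j$, $j\in A$, replaced by independent copies of $Z^0$, and $E'$ integrates over these copies only. We use \eqref{mix} to define $\iota_A$ and $L_A$ for the actual sample as well. Thus $\iota_A$ is a fixed function of $(X,D,Z_{T_0})$.

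\begin{lem}\label{ref}
Under Assumption \ref{stat}, the following statements hold.
\begin{description}
\item[$(a)$] Let $O\supset T_0\setminus A$ be an index set at distance more than $r$ from $A$. Modify the model by making the $Z^j$, $j\in A$, independent of each other and of $Z_O$. This changes the law of the sample of $(X,D,Z_A,Z_O)$ by at most $4Sn\vartheta(r)=o(1)$ in total variation. In the modified model, \eqref{mix} is the intensity of $N$ in the filtration generated by $(N,Y,Z_O)$.
\item[$(b)$] The reference model satisfies Assumption \ref{reg}. In it, $I_A>0$ and $0<\mathrm{Var}(\iota_A)<\infty$.
\item[$(c)$] For $j\in T_0$, let $\mu^j$ be the intensity of $N$ in its own filtration, enlarged at time zero by $C$ and the paths of all $Z^k$, $k\ne j$. There is a constant $c>0$ such that $P(\sum_i\{\ell_i(\lambda_i)-\ell_i(\mu_i^j)\}\le cn)\to0$.
\end{description}
\end{lem}
\begin{proof}
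$(a)$ The points of $A$ and the portions into which they divide $O$ form at most $2S+1$ blocks. Consecutive blocks are more than $r$ apart. By induction on the number of blocks, both the original and the modified law of the covariates are within $2S\vartheta(r)$ of the product of the laws of the blocks. The conditional law of $(X,D)$ is the same in both models, and there are $n$ individuals. The last assertion is Bayes' formula.

$(b)$ If $P(C\ge t)>0$, then $P(Y(t)=1\mid Z)>0$ almost surely. By Assumption \ref{stat}$(iii)$, $Z^0(t)$ is nondegenerate on a set of such $t$ with positive $\Lambda_0$-measure. By independence, so is $v^TZ_{T_0}(t)$ for every $v\ne0$. Hence $\mathcal I$ is positive definite, and the conditional law of $(X,D)$ depends on $Z_A$.

The variable $e^{\iota_A}$ is the ratio of the conditional density of $(X,D)$ given $(Z_{T_0},C)$ to that given $(Z_{T_0\setminus A},C)$. These densities have the same null sets, so $Ee^{-\iota_A}=1$. A constant $\iota_A$ would thus be zero, which we have just excluded. It follows that $\iota_A$ is nondegenerate and, by Jensen's inequality, that $I_A>0$. Finally, $P(\iota_A<-y)\le e^{-y}$, and the positive part of $\iota_A$ is square integrable by \eqref{upper} and Assumption \ref{stat}$(iv)$.

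$(c)$ Let $Z'$ be a conditionally independent copy of $Z^j$ given the other covariates, and let $\eta'$ now be $\eta$ with $Z^j$ replaced by $Z'$. Let $P_\eta$ be the law of $(X,D)$ given $(\eta,C)$. Let $\bar P$ be its conditional mean given $C$ and the other covariates. Write $h^2$ for one minus the Hellinger affinity, so that $h$ is a metric. With $\iota:=\ell(\lambda)-\ell(\mu^j)$, the triangle inequality gives
\[
Ee^{-\iota/2}=1-Eh^2(P_\eta,\bar P)\le1-\tfrac14Eh^2(P_\eta,P_{\eta'}).
\]
Direct integration gives
\[
h^2(P_\eta,P_{\eta'})=\frac12\int_0^{C\wedge1}(e^{\eta/2}-e^{\eta'/2})^2(t)\exp\Big\{-\frac12\int_0^t(e^\eta+e^{\eta'})d\Lambda_0\Big\}d\Lambda_0(t).
\]
If the $S+1$ paths involved are bounded by $K$, this is at least $c_K\int_0^{C\wedge1}(Z^j-Z')^2d\Lambda_0$ for a constant $c_K>0$. The law of the last integral does not depend on $n$. By Assumption \ref{stat}$(iii)$, it exceeds some $a>0$ with probability at least $2a$. Choose $K$ so that the bound on the paths fails with probability at most $a$. Then $Ee^{-\iota/2}\le e^{-c}$ with $c=c_Ka^2/4$. Markov's inequality gives $P(\sum_i\iota_i\le cn)\le e^{-cn/2}$.
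\end{proof}

Let $(\zeta,(G_A)_A)$ be a centered Gaussian vector with the covariance matrix of $(\mathcal I^{-1}\psi,(\iota_A)_A)$ in the reference model. In particular $\zeta\sim N(0,\mathcal I^{-1})$. Define
\begin{gather*}
c_*:=\min_A\frac{I_A}{|A|}>0,\qquad
\Gamma:=\min\Big\{\frac{G_A}{|A|}:\ I_A=c_*|A|\Big\},\\
\Pi_n:=P\big(nI_A+\sqrt n\,G_A>|A|\log p\ \text{ for all }A\big).
\end{gather*}

\begin{thm}\label{main}
Under Assumption \ref{stat}, the following statements hold for every sequence $p=p_n$.
\begin{description}
\item[$(i)$] $P(\hat T_n=T_0)=\Pi_n+o(1)$.
\item[$(ii)$] Let $\tilde T_n$ be any selector, which may depend on $S$, $b$, $\lambda_0$ and the laws of $C$ and $(Z^j)_j$. The minimum of $P(\tilde T_n=T_0)$ over the admissible tuples is at most $\Pi_n+o(1)$.
\item[$(iii)$] If $(\log p-nc_*)/\sqrt n\to x\in[-\infty,\infty]$, then $\Pi_n\to P(\Gamma>x)$ and
\[
\sqrt n(\hat\beta^{(2)}_{nT_0}-b)1_{\{\hat T_n=T_0\}}\to^d\zeta\,1_{\{\Gamma>x\}}.
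\]
\end{description}
In particular, some procedure has the oracle property along all sequences of admissible tuples if and only if $(nc_*-\log p)/\sqrt n\to\infty$. In that case $(\hat T_n,\hat\beta_n^{(2)})$ has it.
\end{thm}
\begin{proof}
Let $\mathcal E_n:=\{L_A>|A|\log p\text{ for all }A\}$. We will show that
\begin{equation}\label{equiv}
1_{\{\hat T_n=T_0\}}-1_{\mathcal E_n}\to^p0.
\end{equation}
By Lemma \ref{ref}$(a)$ with $A=T_0$ and $O=\emptyset$, the sample of $(X,D,Z_{T_0})$ is within $o(1)$ in total variation of a sample from the reference model. Hence Lemmas \ref{rho} and \ref{regret} give $(R_n)_+=o_p(\sqrt n)$. Also, \eqref{linear} and the central limit theorem give
\begin{equation}\label{clt}
\Big(\sqrt n(\tilde b_n-b),\ \big((L_A-nI_A)/\sqrt n\big)_A\Big)\to^d(\zeta,(G_A)_A).
\end{equation}
Each $G_A$ is nondegenerate, so the joint distribution function of $(G_A)_A$ is continuous. It follows that $P(\mathcal E_n)=\Pi_n+o(1)$ and that
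\begin{equation}\label{anti}
\sup_yP(|L_A-y|\le u_n)\to0\quad\text{whenever }u_n=o(\sqrt n).
\end{equation}
Both statements are uniform over admissible tuples.

\smallskip\noindent\emph{Step 1: the selector succeeds on $\mathcal E_n$.}
Assumption \ref{info}$(i)$ holds for large $n$, so \eqref{true} and \eqref{over} hold with probability tending to one. It remains to prove \eqref{under}.

The neighborhoods $[j-r,j+r]$, $j\in T_0$, are disjoint. For $A\subset T_0$, possibly empty, let $\mathcal B_A$ consist of the sets $B$ that avoid the neighborhood of $j$ exactly when $j\in A$. Such a set consists of one point from each of the other $S-|A|$ neighborhoods and $|B|-S+|A|$ further points. Therefore the numbers
\[
x_B:=(|B|-S+|A|)\log p+S\log(2r+1)+\log n
\]
satisfy $\sum_{B\in\mathcal B_A}e^{-x_B}\le e/n$.

Let $A\ne\emptyset$, and let $O$ be the set of indices at distance more than $r$ from $A$. Every $B\in\mathcal B_A$ lies in $O$. Apply Lemma \ref{key} in the modified model of Lemma \ref{ref}$(a)$, with $\mu=\lambda^A$ and with the function $s$ of the reference model. The resulting event depends only on the sample of $(X,D,Z_A,Z_O)$. Its probability therefore tends to one in the actual model as well. Together with \eqref{true}, it gives
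\begin{align*}
\max_{B\in\mathcal B_A}Q(B)-Q(T_0)&\le-L_A+|A|\log p+R_n+S\{\nu+1+\log(2r+1)\}+\log n\\
&\le-L_A+|A|\log p+o_p(\sqrt n).
\end{align*}
By \eqref{anti}, this is below $-2S\nu$ on $\mathcal E_n$, except on an event of probability $o(1)$.

The remaining sets in \eqref{under} belong to $\mathcal B_\emptyset$ and omit some $j\in T_0$. Apply Lemma \ref{key} to these sets in the actual model, with $\mu=\mu^j$. By Lemma \ref{ref}$(c)$, they satisfy $Q(B)-Q(T_0)\le-cn+o_p(\sqrt n)$ uniformly. Thus $P(\mathcal E_n\cap\{\hat T_n\ne T_0\})\to0$.

\smallskip\noindent\emph{Step 2: a bound for all selectors.}
Along indices $n$ with $\log p\le\sqrt n$ we have $P(\mathcal E_n)\to1$. Then \eqref{equiv} follows from Step 1, and $(ii)$ is trivial. So assume $\log p>\sqrt n$.

Choose an interval of $\{1,\dots,p\}$ that avoids the neighborhoods of $T_0$ and has at least $\{p-S(2r+1)\}/(S+1)$ points. Inside it choose disjoint sets $O_1,\dots,O_S$ of $m$ points each, with all $Sm$ points more than $2r$ apart. This is possible with $\log m=\log p-o(\sqrt n)$. Every $J\in\mathcal J:=O_1\times\dots\times O_S$ is admissible. Write $P_J$, $L_A(J)$ and $\mathcal E_n(J)$ for the objects corresponding to the active tuple $J$. We claim that, for any pairwise disjoint events $\mathcal C_J$,
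\begin{equation}\label{converse}
m^{-S}\sum_{J\in\mathcal J}P_J\big(\mathcal C_J\setminus\mathcal E_n(J)\big)\to0.
\end{equation}
Fix $A$ and the entries $J_k$, $k\notin A$. Let $P^*$ be the law of the data when the survival times are generated with unobserved independent copies of $Z^0$ in place of $Z^{J_k}$, $k\in A$. This law does not depend on the entries $J_k$, $k\in A$, and $dP_J/dP^*=e^{L_A(J)}$. Therefore
\[
\sum_{(J_k)_{k\in A}}P_J\big(\mathcal C_J\cap\{L_A(J)\le|A|\log m-\log n\}\big)\le\frac{m^{|A|}}n\sum_{(J_k)_{k\in A}}P^*(\mathcal C_J)\le\frac{m^{|A|}}n.
\]
By \eqref{anti}, the event $\{|A|\log m-\log n<L_A(J)\le|A|\log p\}$ has $P_J$-probability $o(1)$, uniformly in $J$. Summing over the other entries and over $A$ proves \eqref{converse}.

Take $\mathcal C_J=\{\tilde T_n=\{J_1,\dots,J_S\}\}$. Then the average success probability over $\mathcal J$ is at most $\Pi_n+o(1)$, which proves $(ii)$.

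\smallskip\noindent\emph{Step 3: the selector fails outside $\mathcal E_n$.}
Now let $\mathcal C_J$ be the event that $J$ is the unique maximizer of $C_n[\cdot]$ over $\mathcal J$. Fix $J$ and put $O:=\bigcup_k(O_k\setminus\{J_k\})$. Compare the sample of $(X,D,Z_{T_0},Z_O)$ under $P$ with the sample of $(X,D,Z_J,Z_O)$ under $P_J$. By Lemma \ref{ref}$(a)$, both are within $o(1)$ of the same law, in which the active covariates are i.i.d.\ and independent of $Z_O$.

If $\hat T_n=T_0$, then $C_n[T_0]>C_n[B]$ for every other set $B$ of size $S$. This includes the sets obtained by replacing some of the $j_k$ by points of $O_k\setminus\{J_k\}$. Under the comparison above, these inequalities correspond to the event $\mathcal C_J$. Hence, uniformly in $J$,
\[
P\big(\{\hat T_n=T_0\}\setminus\mathcal E_n\big)\le P_J\big(\mathcal C_J\setminus\mathcal E_n(J)\big)+o(1).
\]
Averaging over $J$ and using \eqref{converse} completes the proof of \eqref{equiv}, and hence of $(i)$.

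\smallskip\noindent\emph{Step 4: the limit law.}
If $I_A=c_*|A|$, then $(|A|\log p-nI_A)/\sqrt n\to|A|x$. For the other sets $A$, this quantity tends to $-\infty$ provided $x<\infty$. If $x=\infty$, then $P(\mathcal E_n)\to0$. Thus $(iii)$ follows from \eqref{equiv} and \eqref{clt}. The last assertion follows by passing to subsequences, since $P(\Gamma>x)=1$ only for $x=-\infty$.
\end{proof}

\begin{rem}
The quantities $c_*$ and $\Pi_n$ depend on the design only through the law of a single covariate. Thus the dependence between covariates has no effect on the admissible value of $\log p$ at order $n$ or at order $\sqrt n$. The same is true of not knowing $S$, $b$ and $\lambda_0$.
\end{rem}

\begin{rem}
Inside the window, the classical limit can fail even conditionally on correct selection. Let $S=1$, so that $\lambda^{T_0}=Y\lambda_0s/EY$ and
\[
c_*=E\big[D\{\eta(X)-\log(s/EY)(X)\}\big].
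\]
Put $\sigma^2:=\mathrm{Var}(\iota_{T_0})$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. For finite $x$, the optimal success probability tends to $\Phi(-x/\sigma)$. Given $\hat T_n=T_0$, the limit law of $\sqrt n(\hat\beta^{(2)}_{nT_0}-b)$ has mean
\[
\frac{E[\psi\,\iota_{T_0}]}{\mathcal I\sigma}\,\frac{\phi(x/\sigma)}{\Phi(-x/\sigma)}.
\]
For a bounded covariate and $b\to0$, we have $\log(\lambda/\lambda^{T_0})=b\xi+O(b^2)$ uniformly on $\{Y=1\}$, and so $\iota_{T_0}=b\psi+O(b^2)$. For small $b\neq0$ this mean is therefore nonzero and has the sign of $b$.
\end{rem}

\section{The estimator for the cumulative baseline hazard function}
Consider the Breslow type estimator
\[
\hat\Lambda(t):=\int_0^t\frac{d\bar N(u)}{\sum_iY_i(u)\exp(\hat\beta_n^{(2)T}Z_i(u))}.
\]
Put $\zeta_n:=\sqrt n(\hat\beta^{(2)}_{nT_0}-b)$, $H(t):=\int_0^t\mathbf e\,d\Lambda_0$ and
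\[
\mathbb B_n(t):=\sqrt n\{\hat\Lambda(t)-\Lambda_0(t)\}+H(t)^T\zeta_n.
\]
Let $\mathbb B$ be a continuous centered Gaussian martingale with variance function $\int_0^ts^{-1}d\Lambda_0$, independent of $\zeta\sim N(0,\mathcal I^{-1})$. Convergence below is in $\mathbb R^S\times D[0,1]$.

\begin{thm}\label{breslow}
Suppose that $P(Y(1)=1)>0$.
\begin{description}
\item[$(i)$] Under Assumption \ref{reg}, for any consistent selector, $(\zeta_n,\mathbb B_n)\to^d(\zeta,\mathbb B)$.
\item[$(ii)$] Under Assumption \ref{stat}, if $(\log p-nc_*)/\sqrt n\to x\in[-\infty,\infty]$, then
\[
(\zeta_n,\mathbb B_n)1_{\{\hat T_n=T_0\}}\to^d(\zeta,\mathbb B)1_{\{\Gamma>x\}}.
\]
Here $(\zeta,\mathbb B,(G_A)_A)$ is jointly Gaussian, with the covariances that the triple $(\mathcal I^{-1}\psi,\int_0^\cdot s^{-1}dM,(\iota_A)_A)$ has in the reference model.
\end{description}
\end{thm}
\begin{proof}
First let Assumption \ref{reg} hold, write $Z$ for $Z_{T_0}$, and let $\tilde\Lambda$ and $\tilde{\mathbb B}_n$ be the versions of $\hat\Lambda$ and $\mathbb B_n$ based on $\tilde b_n$. Put $c_0:=E[Y(1)\exp(-\sup_t|\eta(t)|)]>0$. Then $s\ge c_0$, and
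\[
\int\|\mathbf e\|_2^2\,d\Lambda_0\le c_0^{-1}E[D\|Z(X)\|_2^2]<\infty.
\]
By the law of large numbers, $\inf_tW(t)\ge nc_0/2$ with probability tending to one. We may therefore insert the predictable factor $1_{\{W\ge nc_0/2\}}$ in all integrals involving $1/W$.

We have $(\tilde b_n-b)^TZ_i(t)=o_p(1)$ uniformly in $i$ and $t$. Expanding the denominator of $\tilde\Lambda$ gives, uniformly in $t$,
\[
\tilde\Lambda(t)-\Lambda_0(t)=\int_0^t\frac{d\bar M}W-(\tilde b_n-b)^T\int_0^t\frac{\bar Z}W\,d\bar N+o_p(n^{-1/2})\,\langle\|Z\|_2\rangle.
\]
The last factor is $O_p(1)$ by Lemma \ref{lln}. Next,
\[
\int_0^t\frac{\bar Z}W\,d\bar N-H(t)=\int_0^t\frac{\bar\xi}W\,d\bar N+\int_0^t\frac{\mathbf e}W\,d\bar M.
\]
The first term on the right is uniformly $o_p(1)$ by \eqref{xibar} and the Cauchy--Schwarz inequality. The second has predictable variation $O(1/n)$, so it is uniformly $o_p(1)$ by Lenglart's inequality.

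The law of large numbers and dominated convergence give $E\int|W/(ns)-1|\,d\Lambda_0\to0$. The martingale $\sqrt n\int_0^\cdot\{W^{-1}-(ns)^{-1}\}d\bar M$ has predictable variation
\[
\int\Big|\frac nW-\frac1s\Big|\,\Big|1-\frac W{ns}\Big|\,d\Lambda_0\le\frac2{c_0}\int\Big|1-\frac W{ns}\Big|\,d\Lambda_0=o_p(1).
\]
We conclude that
\begin{equation}\label{Blinear}
\sup_t\Big|\tilde{\mathbb B}_n(t)-\frac1{\sqrt n}\sum_i\int_0^t\frac{dM_i}s\Big|=o_p(1).
\end{equation}
The martingale in \eqref{Blinear} has jumps bounded by $1/(c_0\sqrt n)$. Its predictable variation is $\int_0^tW/(ns^2)\,d\Lambda_0$, which tends in probability to $\int_0^ts^{-1}d\Lambda_0$. Hence it converges to $\mathbb B$. Each of its summands is uncorrelated with $\psi$, because $E[w\xi]=0$. The multivariate central limit theorem, applied to \eqref{linear} and \eqref{Blinear}, gives the joint convergence in $(i)$.

For $(ii)$, Lemma \ref{ref} allows us to use these expansions for the actual sample, and the same central limit theorem applies jointly with the sums $L_A$. The result then follows from \eqref{equiv}, as in Step 4 of the proof of Theorem \ref{main}.
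\end{proof}

\end{document}
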